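\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Bundle Sizes and Limit Laws in Max-Min Fair Allocation with Random Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study max-min fair allocation of $K=LN$ indivisible goods to $N$ agents with i.i.d.\ additive utilities, where $L\ge2$ is a fixed integer and $N\to\infty$. We ask whether an optimal allocation gives every agent $L$ goods. For bounded or Weibull-type distributions with a smooth upper tail, the answer changes at tail coefficient $\theta=1$, the coefficient of the exponential distribution. For $\theta<1$, with high probability every optimal allocation has equal bundle sizes, and the optimum is exactly the smaller of two bounds, set by the poorest agent and by the least wanted good. For $\theta>1$, $N^{2-2^{1/\theta}+o(1)}$ agents receive fewer than $L$ goods. The optimum then has Gaussian fluctuations, whereas they are Gumbel for unbounded distributions with $\theta<1$ and for the uniform distribution. For each distribution in the class, an exactly optimal allocation can be found with high probability in time linear in the input.
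\end{abstract}

\section{Introduction}
A max-min fair allocation makes the worst-off agent as well off as possible. For indivisible resources and additive utilities, finding one is the Santa Claus problem \cite{BS}, which is NP-hard \cite{BD}. Random instances arise in wireless networks, where the resources are fading channels \cite{BL}.

With $N$ agents and $N$ resources, the random problem is well understood. Its optimum is the threshold at which a random bipartite graph acquires a perfect matching. With high probability this happens when the last isolated vertex disappears \cite{ER,BT}. Pferschy \cite{Pf} and Spivey \cite{Sp} studied the moments of the optimum.

For $K=LN$ resources, Glazner and Leshem \cite{GL} proved that the max-min value satisfies
\begin{equation}\label{eq:GL}
M_{N,LN}\sim L F^{-1}\left(1-\frac{\ln N}{N}\right)
\end{equation}
in probability, when the utility distribution $F$ is bounded or of Weibull type. For a smaller class they showed that the right side is also a lower bound up to an additive $o(1)$. They named second-order asymptotics as a direction for further work. Their construction is a union of $L$ perfect matchings, a device also used for envy-freeness by Manurangsi and Suksompong \cite{MS}. It gives exactly $L$ resources to each agent.

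The max-min problem imposes no such constraint. An agent who values one resource very highly can manage with $L-1$ resources, and the spare one can go to the poorest agent. This leads to our question: \emph{does a max-min allocation give all agents the same number of resources, and what exactly determines its value?}

With equal bundle sizes, the problem asks for a perfect matching in a hypergraph of bundles. Hitting-time theorems are known for hyperedges arriving in uniformly random order \cite{Kahn} and for clique factors \cite{HKMP}. They do not cover our setting, in which a bundle is worth the sum of its entries and bundle sizes are free. Mordant \cite{Mo} recently proved a central limit theorem for the random assignment problem, whose objective is a sum. We know of no earlier exact characterization or limit law for $M_{N,LN}$ with $L\ge2$.

\textbf{Novelty and contributions:}
We answer the question for fixed $L\ge2$ and for the smooth tails of Definition~\ref{def:smooth}. Such a tail has a Weibull coefficient $\theta\ge0$ and an extreme-value index $\xi\le0$. Three quantities appear in the answer:
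\begin{itemize}
\item $R_N$, the least value that an agent places on her $L$ best resources;
\item $C_N$, the value of the best $L$-bundle containing the least wanted resource;
\item $D_N$, the highest target whose total demand, ignoring conflicts, is at most $K$ resources.
\end{itemize}
Put $\theta^*=\ln2/\ln(3/2)\approx1.71$. The values and counts below hold with high probability.

\begin{center}
\begin{tabular}{l|l|l|l}
Tail & $M_{N,LN}$ & Agents with fewer than $L$ & Limit law\\\hline
$\xi<-1$ & $C_N$ & none & Gumbel\\
$\xi=-1$ & $\min(R_N,C_N)$ & none & Gumbel for uniform $F$\\
$\xi>-1,\ \theta<1$ & $R_N$ & none & Gumbel\\
$\theta=1$ & $D_N$ & depends on $F$ & depends on $F$\\
$1<\theta<\theta^*$ & $D_N$ & $N^{2-2^{1/\theta}+o(1)}$ & Gaussian\\
$\theta>\theta^*$ & less than $D_N$ & $N^{2-2^{1/\theta}+o(1)}$ & Gaussian
\end{tabular}
\end{center}

For exponential utilities, about $(\ln N)^{2L-2}/(L!\,(L-2)!)$ agents give up a resource. The optimum exceeds the right side of \eqref{eq:GL} by $L\ln L+o(1)$, and it has Gaussian fluctuations of order $(\ln N)^{-L}$. For every smooth tail, including $\theta\ge\theta^*$, an algorithm that knows $F$ finds an exact optimum with high probability in $O(N^2)$ operations.

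The proofs use a classical idea from random graphs: treat the rare exceptional vertices first, and then apply Hall's theorem \cite{Bo}. Here the exceptional agents also trade resources, and we show that they alone decide whether a target is attainable.

Section~\ref{sec:form} sets up the model. Sections~\ref{sec:light} and~\ref{sec:heavy} determine the optimum for $\theta<1$ and $\theta\ge1$. Section~\ref{sec:laws} gives the limit laws, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:concl} concludes. The lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:form}
Fix an integer $L\ge2$, and put $K=LN$ and $\ell=\ln N$. Agent $i\in\{1,\dots,N\}$ has utility $U_{i,j}$ for resource $j\in\{1,\dots,K\}$. The $U_{i,j}$ are nonnegative and i.i.d., with continuous distribution function $F$. An allocation assigns each resource to one agent, whose utility is the sum over her bundle. Let $M=M_{N,LN}$ be the largest possible minimum utility. An allocation is \emph{max-min} if it attains $M$, and \emph{balanced} if every bundle has size $L$.

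We write whp for ``with probability tending to one.'' Implied constants may depend on $F$, $L$ and other fixed parameters. Running times count arithmetic operations and comparisons.

Let $X_{i,1}>\dots>X_{i,K}$ be the sorted utilities of agent $i$. Put $T_{i,k}=X_{i,1}+\dots+X_{i,k}$, with $T_{i,0}=0$. Define
\begin{equation}
R_N=\min_iT_{i,L},\qquad
C_N=\min_j\ \max_i\ \max_{S\ni j,\ |S|=L}\ \sum_{k\in S}U_{i,k},
\end{equation}
and let $D_N$ be the $(K-N+1)$-th smallest of the numbers $T_{i,k}$ with $k\ge1$. The \emph{demand} of agent $i$ at level $t>0$ is
\[
d_i(t)=1+|\{1\le k\le K:T_{i,k}<t\}|.
\]
She is \emph{poor} at level $t$ if $T_{i,L}<t$, and a \emph{donor} if $T_{i,L-1}\ge t$.

\begin{claim}\label{cl:bounds}
A balanced allocation has minimum utility at most $\min(R_N,C_N)$. Also, $D_N\ge t$ if and only if $\sum_id_i(t)\le K$, and $M\le D_N$. Almost surely, if $M=D_N$, then every max-min allocation gives agent $i$ exactly $d_i(M)$ resources.
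\end{claim}
\begin{proof}
The first statement is immediate. The number $\sum_id_i(t)-N$ counts the sums $T_{i,k}$, $k\ge1$, below $t$. An agent needs at least $d_i(t)$ resources to reach $t$. This proves the second statement. The sums are almost surely distinct, so $\sum_id_i(D_N)=K$, which proves the third.
\end{proof}

\subsection{Distribution Classes}
As in \cite{GL}, let $V(y)=F^{-1}(1-e^{-y})$.

\begin{definition}[Smooth tail]\label{def:smooth}
$F$ has a \emph{smooth tail} with parameters $\theta\in[0,\infty)$ and $\xi\le0$ if $V$ eventually has a positive continuous derivative and, as $y\to\infty$,
\begin{equation}
\frac{yV'(y)}{V(y)}\to\theta,\qquad
\frac{V'(y+x)}{V'(y)}\to e^{\xi x}\quad\text{for every real }x.
\end{equation}
\end{definition}

The first condition makes $V$ regularly varying with index $\theta$. If $\theta>0$, it also makes $V'$ regularly varying, so the second condition holds with $\xi=0$. Hence every admissible Weibull-type tail of \cite{GL} with $\theta>0$ is smooth. A Weibull distribution of shape $\beta$ has $\theta=1/\beta$, gamma distributions have $\theta=1$, and the Rayleigh and Rice distributions have $\theta=1/2$.

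If $\xi<0$, then $F$ has a finite upper endpoint $x_F$ and $\theta=0$. A $\mathrm{Beta}(\beta_1,\beta_2)$ distribution has $\xi=-1/\beta_2$, so the uniform distribution has $\xi=-1$. \emph{From now on, $F$ has a smooth tail.}

\subsection{Quantile Estimates}
We may write
\begin{equation}
U_{i,j}=u(W_{i,j}),\qquad u(w)=F^{-1}(e^{-w/K}),
\end{equation}
where the $W_{i,j}$ are i.i.d.\ exponential with mean $K$. The function $u$ is strictly decreasing. Put
\[
v_N=V'(\ln(K/\ell)),\qquad \varphi(x)=\int_x^1z^{-1-\xi}\,dz.
\]
Since $u(w)=V(-\ln(1-e^{-w/K}))$, we have
\begin{equation}\label{eq:der}
-wu'(w)\sim V'(\ln(K/w))\quad\text{uniformly for }0<w\le\ell^2.
\end{equation}
The function $z\mapsto V'(\ln z)$ is regularly varying with index $\xi$. The uniform convergence theorem \cite{BGT} therefore gives, locally uniformly in $x>0$,
\begin{equation}\label{eq:Q1}
-u'(x\ell)\sim\frac{v_N}{\ell}x^{-1-\xi},\qquad
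u(x\ell)=u(\ell)+v_N(\varphi(x)+o(1)),\qquad
u(x\ell)\sim V(\ell).
\end{equation}
If $\xi=0$, Potter's bounds \cite{BGT} give a constant $c_0>0$ with
\begin{equation}\label{eq:Q2}
-u'(w)\ge c_0v_N/\ell\qquad(0<w\le2\ell).
\end{equation}
If $\xi<0$, Karamata's theorem gives $x_F-V(y)\sim V'(y)/|\xi|$. Thus, for fixed $x>0$ and $0<\varepsilon<1$,
\begin{equation}\label{eq:Q3}
x_F-u(x\ell)\sim\frac{v_Nx^{|\xi|}}{|\xi|},\qquad
x_F-u(\ell^\varepsilon)=v_N\,\ell^{-(1-\varepsilon)|\xi|+o(1)}.
\end{equation}

Finally, an $N\times N$ random bipartite graph with edge probability at least $1.5\,\ell/N$ has a perfect matching whp \cite{ER}. Applying this to $L$ blocks of resources, as in \cite{GL}, gives
\begin{equation}\label{eq:low}
M\ge t_-:=Lu(2L\ell)\quad\text{whp}.
\end{equation}

\section{Light Tails: Equal Bundle Sizes}\label{sec:light}
\begin{theorem}\label{thm:light}
Suppose that $F$ has a smooth tail with $\theta<1$. Then whp every max-min allocation is balanced, and
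\begin{equation}
M=\min(R_N,C_N).
\end{equation}
If $\xi>-1$, then whp $M=R_N$. If $\xi<-1$, then whp $M=C_N<R_N$. Given $F$, a max-min allocation can be found whp in $O(N^2)$ operations.
\end{theorem}

We prepare the proof with three lemmas, valid for all smooth tails. For a constant $s>0$, let $G_s$ be the bipartite graph of pairs with $W_{i,j}\le s\ell$. A given agent is isolated in $G_s$ with probability $N^{-s}$, and a given resource with probability $N^{-s/L}$. By independence on each side, there is whp an isolated agent if $s<1$, and an isolated resource if $s<L$.

Put $h=\lceil\sqrt\ell\,\rceil$. The \emph{short list} of an agent consists of her $h$ best resources. A vertex is \emph{$s$-weak} if its degree in $G_s$ is less than $h$. Summing $h$ binomial terms gives
\begin{equation}\label{eq:weak}
\PP(\text{agent $i$ is $s$-weak})\le N^{-s+o(1)},\qquad
\PP(\text{resource $j$ is $s$-weak})\le N^{-s/L+o(1)}.
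\end{equation}

A \emph{mark of exponent $c>0$} is a property of one of two kinds:
\begin{itemize}
\item a property of an agent that depends only on her sorted utilities and has probability at most $N^{-c+o(1)}$;
\item the property that a resource is $Lc$-weak.
\end{itemize}
Given finitely many marks, a vertex is \emph{marked} if it has at least one of them.

\begin{lemma}\label{lem:sparse}
Fix $b>L$, a radius $r$, and finitely many marks of exponent at least $c$. Whp, all degrees in $G_b$ lie between $h$ and $\ell^2$, no two vertices have three common neighbors, and every ball of radius $r$ contains at most $1/c$ marked vertices.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sparse}.\end{proof}

In particular, all short lists consist of neighbors in $G_b$. A \emph{star} is an agent together with at most $L+1$ of her neighbors in $G_b$. Its value is her utility for these resources.

\begin{lemma}\label{lem:ext}
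Fix $0<a<\lambda\le b$ with $b>L$, and finitely many marks. Whp, the following holds for every
\begin{equation}\label{eq:ext}
t\le u(\lambda\ell)+(L-1)u(a\ell).
\end{equation}
Let $\mathcal S$ be any family of vertex-disjoint stars such that:
\begin{enumerate}
\item each star has value at least $t$ and contains a marked vertex;
\item the stars contain $L|\mathcal S|$ resources in total;
\item they cover every $\lambda$-weak resource and every agent with $X_{i,h}<t/L$.
\end{enumerate}
Then $\mathcal S$ extends to an allocation with minimum utility at least $t$. Given $G_b$ and its utilities, the extension takes $N^{3/2+o(1)}$ operations.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ext}.\end{proof}

The third lemma counts donors. Define
\begin{equation}
q_k(s)=\PP(T_{1,k}\ge Lu(s)),\qquad
\kappa=\begin{cases}1,&\theta\le1,\\2^{1/\theta}-1,&\theta>1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:donor}
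Let $s=\Theta(\ell)$. If $\theta<1$, then $q_{L-1}(s)=o(1/N)$. If $\theta\ge1$, then
\[
q_{L-1}(s)=N^{-\kappa+o(1)},\qquad q_{L-2}(s)=o(q_{L-1}(s)).
\]
If $\theta\ge1$ and $\kappa<1/2$, then whp there are two agents with the same best resource, each of whom is a donor at level $Lu(s)$ and values every set of $L-1$ other resources below $t_-$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:donor}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
By Lemma~\ref{lem:donor}, whp there is no donor at level $t_-$. By \eqref{eq:low}, each agent then holds at least $L$ resources in any max-min allocation. Such an allocation is therefore balanced, and $M\le\min(R_N,C_N)$. We prove the reverse inequality in two cases.

\emph{Case $\xi>-1$.} The quantity $\varphi(L)+(L-1)\varphi(0+)$ is infinite if $\xi=0$, and equals $(L-L^{|\xi|})/|\xi|>0$ otherwise. Since $\varphi(1)=0$, we can fix $\lambda=b>L$, $\sigma\in(1/2,1)$ and a small $a$ with
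\[
\varphi(\lambda)+(L-1)\varphi(a)>L\varphi(\sigma).
\]
Take $t=R_N$. Some agent is isolated in $G_\sigma$, so $t\le Lu(\sigma\ell)$. Hence \eqref{eq:ext} holds by \eqref{eq:Q1}.

Mark the $\sigma$-weak agents. They include every agent with $X_{i,h}<t/L$, and there are no $\lambda$-weak resources. Give each marked agent her $L$ best resources. These stars have value at least $t$. They are disjoint by Lemma~\ref{lem:sparse}, because $\sigma>1/2$. Lemma~\ref{lem:ext} gives $M\ge R_N$.

\emph{Case $\xi\le-1$.} Take $t=\min(R_N,C_N)$ and $b=3L^2$. By \eqref{eq:Q3},
\begin{equation}\label{eq:inside}
u(b\ell)+(L-1)x_F<t_-.
\end{equation}
So every $L$-bundle of value at least $t_-$ forms a star. As $t\ge M\ge t_-$, every vertex lies in a star with $L$ resources and value at least $t$.

Whp some agent is isolated in $G_{3/4}$ and some resource is isolated in $G_{3L/4}$. Therefore
\[
t\le Lu(3\ell/4),\qquad t\le u(3L\ell/4)+(L-1)x_F.
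\]
By \eqref{eq:Q3}, the second bound implies \eqref{eq:ext} for $\lambda=2L/3$ and small $a$. Mark the $(3/4)$-weak agents and the $\lambda$-weak resources. Both exponents exceed $1/2$, so marked vertices are at distance more than four from one another. For each of them, choose a star containing it that has $L$ resources and value at least $t$. These stars are disjoint, and Lemma~\ref{lem:ext} gives $M\ge t$.

If $\xi<-1$, choose $\sigma>1$ and $\lambda'<L$ with $L\sigma^{|\xi|}<(\lambda')^{|\xi|}$. Whp no agent is $\sigma$-weak and some resource is isolated in $G_{\lambda'}$. By \eqref{eq:Q3},
\[
C_N\le u(\lambda'\ell)+(L-1)x_F<Lu(\sigma\ell)\le R_N.
\]

For the algorithm, one scan of the matrix produces $G_b$. It has $N^{1+o(1)}$ stars, and enumerating them gives $t$ and the initial family in either case. Lemma~\ref{lem:ext} completes the allocation.
\end{proof}

\section{Heavier Tails: Donors and Poor Agents}\label{sec:heavy}
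For $\theta\ge1$, donors can release resources to poor agents. The demand bound accounts for this exchange, but ignores competition for particular resources. The next theorem says when that competition matters.

\begin{theorem}\label{thm:heavy}
Suppose that $F$ has a smooth tail with $\theta\ge1$, and let $\theta^*=\ln2/\ln(3/2)$.
\begin{enumerate}
\item[(a)] If $\theta<\theta^*$, then whp $M=D_N$.
\item[(b)] If $\theta>\theta^*$, then whp $M<D_N$.
\item[(c)] For every $\theta\ge1$, given $F$, a max-min allocation can be found whp in $O(N^2)$ operations.
\end{enumerate}
\end{theorem}

We first reduce the problem to a small set of agents. Note that $\theta<\theta^*$ is equivalent to $\kappa>1/2$. Fix $\sigma\in(\kappa/2,\kappa)$, with $\sigma>1/2$ if $\kappa>1/2$, and put $t_+=Lu(\sigma\ell)$.

Whp $(1+o(1))N^{1-\sigma}$ agents are isolated in $G_\sigma$, and all of them are poor at level $t_+$. The expected number of donors at that level is only $N^{1-\kappa+o(1)}$. Hence whp $\sum_id_i(t_+)>K$, and so
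\begin{equation}\label{eq:window}
t_-\le M\le D_N<t_+.
\end{equation}

\emph{Whenever $\theta\ge1$, we mark the $\sigma$-weak agents and the donors at level $t_-$.} A given agent is marked with probability at most $N^{-\sigma+o(1)}$. For $t\in[t_-,t_+]$, let
\begin{equation}
I(t)=\{i:T_{i,L-1}\ge t\ \text{ or }\ LX_{i,h}<t\}.
\end{equation}
All agents in $I(t)$ are marked, and all other agents have demand $L$.

A bundle is \emph{admissible} for $i\in I(t)$ if it has at most $L$ resources, lies in her short list, and is worth at least $t$ to her. A \emph{plan} gives disjoint admissible bundles to some of the agents in $I(t)$. Each of these agents is charged the size of her bundle. Every other agent in $I(t)$ is charged $L+1$. Define
\begin{equation}
\Phi(t)=(\text{least total charge of a plan})-L|I(t)|.
\end{equation}

\begin{claim}\label{cl:local}
Whp, for all $t\in[t_-,t_+]$, we have $M\ge t$ if and only if $\Phi(t)\le0$.
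\end{claim}
\begin{proof}
Take $\lambda=b=L+1$, and choose $a>0$ with $\lambda a^{L-1}<\sigma^L$. Here $\varphi(x)=-\ln x$, so \eqref{eq:ext} holds for all $t\le t_+$. Whp there is no $\lambda$-weak resource. Moreover, any $L+1$ resources in a short list are worth at least
\begin{equation}\label{eq:plusone}
(L+1)u(b\ell)>t_+.
\end{equation}
Call a resource in the short list of a marked agent \emph{private} if it lies in no other marked agent's short list. By Lemma~\ref{lem:sparse}, each marked agent has at least $h-2/\sigma$ private resources.

Suppose that $\Phi(t)\le0$, and take an optimal plan. Give $L+1$ private resources to each agent in $I(t)$ without a bundle. The agents of $I(t)$ now hold at most $L|I(t)|$ resources. While they hold fewer, one of them has fewer than $L$, and we give her another private resource. The resulting stars satisfy Lemma~\ref{lem:ext}, so $M\ge t$.

Conversely, take an allocation with minimum utility at least $t$. Each agent outside $I(t)$ holds at least $L$ resources, so $I(t)$ holds at most $L|I(t)|$. Consider the agents in $I(t)$ who hold at most $L$ resources. Replace each resource outside its owner's short list by a private resource that she does not yet hold. This increases her utility, and the new bundles are disjoint and admissible. The remaining agents of $I(t)$ held at least $L+1$ resources each. We have obtained a plan of charge at most $L|I(t)|$.
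\end{proof}

If competition is ignored, $\Phi(t)$ becomes
\begin{equation}\label{eq:Z}
Z(t)=\sum_i\bigl(\min\{d_i(t),L+1\}-L\bigr)
=\sum_i\Bigl(\mathbf 1_{\{T_{i,L}<t\}}-\sum_{k=1}^{L-1}\mathbf 1_{\{T_{i,k}\ge t\}}\Bigr).
\end{equation}
The difference $\Psi(t)=\Phi(t)-Z(t)$ is nonnegative. It vanishes if the short lists of the marked agents are disjoint.

A \emph{short sum} of agent $i$ is a sum of at most $L$ of the numbers $X_{i,1},\dots,X_{i,h}$, with repetition allowed. She has at most $(h+1)^L$ short sums. Her membership in $I(t)$ and her admissible bundles are the same at levels $t<t'$, unless one of her short sums lies in $[t,t')$.

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
(a) Since $\sigma>1/2$, Lemma~\ref{lem:sparse} shows that the short lists of marked agents are disjoint whp. Then $\Phi(D_N)=Z(D_N)\le0$. By \eqref{eq:window} and Claim~\ref{cl:local}, $M\ge D_N$.

(b) Take the two agents given by Lemma~\ref{lem:donor} with $s=\sigma\ell$. If $M=D_N$, then Claim~\ref{cl:bounds} and \eqref{eq:window} show that each holds at most $L-1$ resources in a max-min allocation. Each must then hold their common best resource, which is impossible.

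(c) Join two marked agents if their short lists meet. Lemma~\ref{lem:sparse}, with $r=2\lceil1/\sigma\rceil$, shows that whp every component has at most $1/\sigma$ agents. Exhaustive search within components computes $\Phi(t)$ and an optimal plan in $N^{1+o(1)}$ operations.

By Claim~\ref{cl:local} and \eqref{eq:window}, $\Phi$ changes immediately to the right of $M$. Hence $M$ is a short sum. Binary search among the short sums in $[t_-,t_+]$ finds it, and the proof of Claim~\ref{cl:local} constructs an allocation attaining it. Apart from the scan that produces $G_b$, this takes $N^{3/2+o(1)}$ operations.
\end{proof}

\section{Limit Laws and Bundle Sizes}\label{sec:laws}
\subsection{The Case $\xi>-1$}
Define
\begin{equation}
\alpha=\frac{L^L}{L!},\qquad \tau_N=L|u'(\kappa\ell)|,\qquad \nu_N=Nq_{L-1}(\kappa\ell).
\end{equation}
Thus $\nu_N$ is the expected number of donors at level $Lu(\kappa\ell)$. By Lemma~\ref{lem:donor},
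\begin{equation}
\nu_N\to0\ \text{ if }\theta<1,\qquad
\nu_N=N^{2-2^{1/\theta}+o(1)}\ \text{ if }\theta\ge1.
\end{equation}
For an allocation, let $n^-$ and $n^+$ be the numbers of agents with fewer and with more than $L$ resources. We write $\Pi_\mu$ and $\Pi'_\nu$ for independent Poisson variables with the indicated means.

\begin{theorem}\label{thm:law}
Suppose that $F$ has a smooth tail with $\xi>-1$. The following statements also hold along subsequences.
\begin{enumerate}
\item[(a)] If $\nu_N\to\nu<\infty$, then for every real $x$,
\begin{equation}
\PP\bigl(M\ge Lu(\ln(\alpha N))+x\tau_N\bigr)\to\PP(\Pi_{e^x}\le\Pi'_\nu).
\end{equation}
For $\nu=0$ this is the Gumbel law $\exp(-e^x)$. Whp all max-min allocations have the same bundle sizes and satisfy $n^-=n^+$. This number converges in distribution to $\Pi'_\nu$.
\item[(b)] If $\nu_N\to\infty$, there are deterministic $s_N=\ln(\alpha N/\nu_N)+o(1)$ such that
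\begin{equation}
\frac{M-Lu(s_N)}{\tau_N\sqrt{2/\nu_N}}\xrightarrow{d}\mathcal N(0,1).
\end{equation}
Moreover, $n^-/\nu_N$ and $n^+/\nu_N$ tend to one in probability, uniformly over max-min allocations.
\end{enumerate}
\end{theorem}

One consequence is the second term in \eqref{eq:GL}.

\begin{corollary}\label{cor:second}
If $F$ has a smooth tail with $\xi=0$, then
\begin{equation}
M=LF^{-1}\left(1-\frac{\ln N}{N}\right)+Lv_N\left(\ln\frac L\kappa+o_{\mathrm P}(1)\right).
\end{equation}
\end{corollary}
\begin{proof}
Every subsequence has a further subsequence on which (a) or (b) applies. In both cases $M=Lu(\kappa\ell)+o_{\mathrm P}(v_N)$. Also $F^{-1}(1-\ell/N)=u(w)$ with $w\sim L\ell$. Now apply \eqref{eq:Q1}.
\end{proof}

The additive lower bound of \cite{GL} is therefore off by a diverging amount when $1<\theta<2$. The proof of the theorem needs two estimates for a single agent. Put $p(s)=\PP(T_{1,L}<Lu(s))$.

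\begin{lemma}\label{lem:poor}
Let $s\sim\kappa\ell$. For every smooth tail, $p(s)\sim\alpha e^{-s}$. If $\xi=0$ and $0\ne\delta\to0$, then $p(s-\delta)-p(s)\sim\delta p(s)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:poor}.\end{proof}

\begin{lemma}\label{lem:shell}
Let $\theta\ge1$, let $s'<s$ both be asymptotic to $\kappa\ell$, and put $\delta=s-s'$. Then
\begin{equation}\label{eq:flat}
q_k(s')=q_k(s)\bigl(1+O(\delta/\ell)\bigr)\qquad(1\le k<L).
\end{equation}
The probability that a given agent is marked and has a short sum in $[Lu(s),Lu(s'))$ is at most $\delta N^{-\sigma+o(1)}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:shell}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(a) Here $\theta\le1$. By \eqref{eq:Q1}, the level in the statement is $t=Lu(s)$ with $s=\ln(\alpha N)-x+o(1)$. Hence $Np(s)\to e^x$. If $\theta<1$, the result follows from Theorem~\ref{thm:light} and $\PP(R_N\ge t)=(1-p(s))^N$.

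Let $\theta=1$. By \eqref{eq:flat} and Lemma~\ref{lem:donor}, $Nq_{L-1}(s)\to\nu$ and $Nq_{L-2}(s)\to0$. Agents are independent, and none is both poor and a donor. So $Z(t)$ converges in distribution to $\Pi_{e^x}-\Pi'_\nu$. As $\Psi=0$ whp, Claim~\ref{cl:local} gives the limit law.

In particular, whp $M$ lies between $Lu(\ell+\sqrt\ell)$ and $Lu(\ell-\sqrt\ell)$. By \eqref{eq:flat}, whp the set of donors is constant on this interval. Its size is binomial with mean $\nu_N$. Whp all demands on the interval lie between $L-1$ and $L+1$, by Lemma~\ref{lem:donor} and \eqref{eq:plusone}. Theorem~\ref{thm:heavy}(a) and Claim~\ref{cl:bounds} now give the statement about bundle sizes.

(b) Here $\theta\ge1$. We first show that competition does not affect the fluctuations. For any collection of agents with specified admissible bundles, $\Psi$ is the least total charge minus the sum of the least individual charges. Adding an agent raises the least total charge by at least her individual charge and at most $L+1$. It thus changes $\Psi$ by an amount in $[0,L]$. The change is zero if her short list meets no other short list in the collection.

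An agent's short list is a uniformly random $h$-set, independent of her sorted utilities. Two short lists meet with probability at most $h^2/K$. The expected number of pairs of marked agents whose lists meet is therefore at most
\[
N^2\cdot N^{-2\sigma+o(1)}\cdot h^2/K=N^{1-2\sigma+o(1)}=o(\nu_N),
\]
because $2\sigma>\kappa$. The Efron--Stein inequality \cite{BLM} states that $\operatorname{Var}\Psi\le\sum_i\EE(\Psi-\Psi_{-i})^2$, where $\Psi_{-i}$ is computed without agent $i$. We obtain, uniformly on $[t_-,t_+]$,
\begin{equation}\label{eq:psi1}
\EE\Psi(t)=o(\nu_N),\qquad\operatorname{Var}\Psi(t)=o(\nu_N).
\end{equation}

Next, move the agents one at a time from level $Lu(s)$ to level $Lu(s')$, where $s,s'\sim\kappa\ell$. Each move changes $\Psi$ by at most $L$. A change requires that the agent be marked, that she have a short sum between the levels, and that her list meet the list of another marked agent. Lemma~\ref{lem:shell} gives
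\begin{equation}\label{eq:psi2}
\EE|\Psi(Lu(s))-\Psi(Lu(s'))|\le|s-s'|\,N^{1-2\sigma+o(1)}=o(|s-s'|\nu_N).
\end{equation}

Put $s^0=\ln(\alpha N/\nu_N)\sim\kappa\ell$ and $f(s)=\EE\Phi(Lu(s))$. Short sums have no atoms, so $f$ is continuous on $[s^0-1,s^0+1]$. By \eqref{eq:Z}, \eqref{eq:psi1} and Lemmas~\ref{lem:donor}--\ref{lem:shell}, uniformly on this interval,
\[
f(s)=N\Bigl(p(s)-\sum_{k=1}^{L-1}q_k(s)\Bigr)+o(\nu_N)
=\nu_N\bigl(e^{s^0-s}-1+o(1)\bigr).
\]
Hence $f$ has a zero $s_N=s^0+o(1)$.

Fix $x$, and let $t=Lu(s_N)+x\tau_N\sqrt{2/\nu_N}$. By \eqref{eq:Q1}, $t=Lu(s_N-\delta)$ with $\delta=(x+o(1))\sqrt{2/\nu_N}$. Lemma~\ref{lem:poor}, \eqref{eq:flat} and \eqref{eq:psi2} give
\[
\EE\Phi(t)=f(s_N-\delta)-f(s_N)=(1+o(1))\delta\nu_N=(x+o(1))\sqrt{2\nu_N}.
\]
The variable $Z(t)$ is a sum of bounded i.i.d.\ terms, with variance $(2+o(1))\nu_N\to\infty$. By Lindeberg's theorem and \eqref{eq:psi1},
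\[
\Phi(t)/\sqrt{2\nu_N}\xrightarrow{d}\mathcal N(x,1).
\]
Claim~\ref{cl:local} now yields $\PP(M\ge t)\to\PP(\mathcal N(0,1)\ge x)$.

For the bundle sizes, fix $\varepsilon>0$ and let $t=Lu(s^0+\varepsilon)$, so that $M\ge t$ whp. Let $P_0$, $P_1$ and $P_2$ count the poor agents, the donors, and the agents with $T_{i,L-2}\ge t$, respectively. These binomial variables, divided by $\nu_N$, tend in probability to $e^{-\varepsilon}$, $1$ and $0$. If a max-min allocation has bundle sizes $n_i$, then
\[
P_0\le n^+\le\sum_i(n_i-L)^+=\sum_i(L-n_i)^+\le n^-+LP_2\le P_1+LP_2.
\]
Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\subsection{The Case $\xi\le-1$}
For these bounded distributions the bottleneck can be a resource. For uniform utilities both kinds of bottleneck occur.

\begin{theorem}\label{thm:bounded}
\begin{enumerate}
\item[(a)] If $F$ has a smooth tail with $\xi<-1$, then for every real $x$,
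\begin{equation}
\PP\bigl(M\ge(L-1)x_F+u(L\ln K)+xL|u'(L\ell)|\bigr)\to\exp(-e^x).
\end{equation}
\item[(b)] If $F$ is uniform on $[0,1]$, put $\gamma=Le^{(L-1)/2}$. Then for every real $x$,
\begin{equation}\label{eq:unif}
\PP\bigl(N(L-M)-\ln N\le x\bigr)\to\exp\bigl(-(\alpha+\gamma)e^{-x}\bigr).
\end{equation}
Moreover, $\PP(M=R_N)\to\alpha/(\alpha+\gamma)$.
\end{enumerate}
\end{theorem}

Substituting $L=1$ in \eqref{eq:unif} gives the Erd\H{o}s--R\'enyi limit $\exp(-2e^{-x})$ of \cite{ER}.

\begin{proof}
Say that agent $i$ \emph{serves} resource $j$ at level $t$ if some $L$-bundle containing $j$ is worth at least $t$ to her. Let $\pi(t)$ be the probability of this event. Then $C_N\ge t$ if and only if every resource is served.

Suppose that $t_2\ge t_-$, that $N\PP(T_{1,L}<t_1)\to\mu_1<\infty$, and that $Ke^{-N\pi(t_2)}\to\mu_2<\infty$. We claim that
\begin{equation}\label{eq:poisson}
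\PP(R_N\ge t_1,\ C_N\ge t_2)\to e^{-\mu_1-\mu_2}.
\end{equation}
By \eqref{eq:inside}, serving requires an edge of $G_b$ with $b=3L^2$. Thus $\pi(t_2)=O(\ell/N)$, and an agent serves at least one of $k$ given resources with probability $k\pi(t_2)+O(\ell^2/N^2)$. By symmetry, the probability that she does so and is poor at level $t_1$ is at most
\[
\PP(T_{1,L}<t_1)\,k\ell^2/K+\PP(\text{her degree exceeds }\ell^2)=o(1/N).
\]
Agents are independent. So $r$ given agents are poor and $k$ given resources are unserved with probability
\[
(1+o(1))\bigl((\mu_1+o(1))/N\bigr)^re^{-kN\pi(t_2)}.
\]
The joint factorial moments of the two counts tend to $\mu_1^r\mu_2^k$, which proves \eqref{eq:poisson}.

(a) The level in the statement is $t=(L-1)x_F+u(s)$ with $s=L(\ln K-x)+o(1)$, and $t\ge t_-$. Serving $j$ requires $W_{i,j}\le s$.

Choose $\varepsilon>0$ with $(1-\varepsilon)|\xi|>1$. With probability $1-o(1/\ell)$, the agent has $L-1$ other entries with $W_{i,k}\le\ell^\varepsilon$. By \eqref{eq:Q3}, their total utility is $(L-1)x_F-o(v_N/\ell)$. On this event, \eqref{eq:Q1} shows that $W_{i,j}\le s-o(1)$ suffices for serving $j$. Hence $N\pi(t)=\ln K-x+o(1)$. Apply \eqref{eq:poisson} with $t_1=0$, and then Theorem~\ref{thm:light}.

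(b) Let $y=(\ell+x)/N$ and $t=L-y$. Then $t=Lu(\ell+x+o(1))$, so Lemma~\ref{lem:poor} gives $N\PP(T_{1,L}<t)\to\alpha e^{-x}$.

Let $\zeta$ be the sum of the $L-1$ smallest of $K-1$ independent uniform variables. Then $\pi(t)=\EE(y-\zeta)^+$, and
\[
\EE\zeta=\sum_{k=1}^{L-1}\frac kK=\frac{L-1}{2N},\qquad
\EE(\zeta-y)^+\le\frac{\EE\zeta^2}{y}=o(1/N).
\]
Thus $Ke^{-N\pi(t)}\to\gamma e^{-x}$. By \eqref{eq:poisson}, $N(L-R_N)-\ell$ and $N(L-C_N)-\ell$ converge jointly to independent Gumbel variables with locations $\ln\alpha$ and $\ln\gamma$. Both assertions follow from Theorem~\ref{thm:light}.
\end{proof}

\section{Closed-Form Examples}\label{sec:ex}
All three kinds of limit in Theorem~\ref{thm:law} occur at $\theta=1$. Let $F$ have the gamma density $x^{m-1}e^{-x}/\Gamma(m)$, which models the signal-to-noise ratio (SNR) under Nakagami-$m$ fading. We show that
\begin{equation}\label{eq:gamma}
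\nu_N\sim\frac{\Gamma(m)J}{L!}\,\ell^{\,2L-1-m},\qquad
J=\int_{\substack{z_1,\dots,z_{L-1}\ge1\\z_1+\dots+z_{L-1}=L}}\ \prod_{k=1}^{L-1}z_k^{m-1}\,dz_1\cdots dz_{L-2},
\end{equation}
where $J=2^{m-1}$ if $L=2$.

Put $n=L-1$ and $t=Lu(\ell)$. Write the $n$ best utilities, in arbitrary order, as $(t+y)z_k/L$ with $\sum_kz_k=L$. Then
\[
q_n(\ell)=\binom Kn\frac{e^{-t}}{\Gamma(m)^n}
\int_0^\infty e^{-y}\Bigl(\frac{t+y}{L}\Bigr)^{mn-1}
\int\prod_kz_k^{m-1}\,F\Bigl(\frac{t+y}{L}\min_kz_k\Bigr)^{K-n}dz\,dy,
\]
where the inner integral is over the whole simplex. Since $t\sim L\ell$, the power of $F$ tends almost everywhere to $\mathbf 1_{\{\min_kz_k>1\}}$. The relation $K(1-F(t/L))\sim\ell$ gives $e^{-t}\sim(\Gamma(m)\ell^{2-m}/K)^L$. Dominated convergence proves \eqref{eq:gamma}.

The limit is therefore Gaussian for $m<2L-1$ and Gumbel for $m>2L-1$. At $m=2L-1$ the number of donors is asymptotically Poisson. For example, if $L=2$ and $m=3$, the max-min allocations are balanced with probability tending to $e^{-4}$.

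Rayleigh fading is the case $m=1$, where $J=1/(L-2)!$ and $\tau_N\sim L/\ell$. Theorem~\ref{thm:law}(b) gives
\begin{equation}
n^-\sim\frac{(\ln N)^{2L-2}}{L!\,(L-2)!},\qquad
M=L\ln K-L\ln\Bigl(\ell-(2L-2)\ln\ell+\ln\bigl(L^L(L-2)!\bigr)\Bigr)+o_{\mathrm P}(1/\ell).
\end{equation}
The Gaussian fluctuations have scale $L\sqrt{2\,L!\,(L-2)!}\,(\ln N)^{-L}$.

If the utility of the same channel is its rate $\ln(1+\mathrm{SNR})$, then $V(y)=\ln(1+y)$ and $\theta=\xi=0$. In that case, whp every max-min allocation is balanced and $M=R_N$.

\section{Conclusion}\label{sec:concl}
For $K=LN$ with fixed $L\ge2$ and a smooth tail, the max-min value is decided by a vanishing fraction of the agents and resources. When $\theta<1$, one agent or one resource is the bottleneck, and bundle sizes are equal. When $\theta>1$, the value settles where the resources released by donors meet the needs of poor agents. Both counts are large, and their difference produces a Gaussian law.

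Our results have three limitations within this class. We do not decide whether $M=D_N$ at $\theta=\theta^*$. At $\xi=-1$ we compute the limit law only for uniform utilities. The Gaussian centering is specified as the root of an equation, and our explicit expansion of it is coarser than the fluctuations. Noninteger ratios $K/N$ and growing $L$ are natural next cases.

\appendices
\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
By \eqref{eq:weak}, whp no vertex is $b$-weak. A given degree exceeds $\ell^2$ with probability at most $(eb/\ell)^{\ell^2}$, which is smaller than every power of $1/N$. The expected number of copies of $K_{2,3}$ is $O(N^5(\ell/N)^6)=o(1)$.

Let $m=\lfloor1/c\rfloor+1$. If a ball of radius $r$ contains $m$ marked vertices, they lie in a tree of $G_b$ with $v\le mr+1$ vertices. There are $O(N^v)$ ways to choose such a tree, the $m$ vertices, and one mark for each. Fix a choice. When all degrees are at most $\ell^2$, it requires the following events.
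\begin{itemize}
\item Each agent of the tree has her specified mark, if any, has degree at most $\ell^2$, and is adjacent to her tree neighbors. Given her sorted utilities, their positions are uniformly random. So the last requirement has conditional probability at most $(\ell^2/K)^d$, where $d$ is her degree in the tree.
\item Each specified resource, with a mark of exponent $c'\ge c$, has fewer than $h$ neighbors in $G_{Lc'}$ among the agents outside the tree. This has probability at most $N^{-c+o(1)}$.
\end{itemize}
These events involve disjoint sets of entries and are independent. The union bound is
\[
O(N^v)\,(\ell^2/K)^{v-1}N^{-mc+o(1)}=N^{1-mc+o(1)}\to0.
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}
Put $n_0=N\ell^{-2/3}$ and $d=\lceil\ell^{2/5}\rceil$. We first check that whp $G_a$ has two properties:
\begin{enumerate}
\item[(P1)] every set of $1\le n\le(L+1)n_0$ vertices spans fewer than $dn$ edges;
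\item[(P2)] every set of $\lceil n_0\rceil$ agents has an edge to every set of $\lceil n_0\rceil$ resources.
\end{enumerate}
The probability that (P1) fails is at most
\[
\sum_n\binom{(L+1)N}{n}\binom{n^2}{dn}\Bigl(\frac{a\ell}{K}\Bigr)^{dn}
\le\sum_n\Bigl[\frac{e(L+1)N}{n}\Bigl(\frac{ena\ell}{dK}\Bigr)^d\Bigr]^n.
\]
In this range, $ena\ell/(dK)=O((n/N)^{1/10})$. The bracket thus tends to zero uniformly, and the sum is $o(1)$. The probability that (P2) fails is at most $\exp(O(n_0\ln\ell)-an_0^2\ell/K)=o(1)$.

Add $a$-weakness, for both agents and resources, to the marks. Apply Lemma~\ref{lem:sparse} with $r=3$. Consider any family of disjoint stars, each containing a marked vertex. A star that meets the neighborhood of a vertex has its marked vertex within distance three of that vertex. Therefore
\begin{equation}\label{eq:few}
\text{the family covers only $O(1)$ neighbors of any vertex of $G_b$.}
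\end{equation}
This bound persists as we add stars containing marked vertices.

First process the uncovered $a$-weak agents one at a time. Each has $X_{i,h}\ge t/L$. By \eqref{eq:few}, we can give her $L$ uncovered resources from her short list.

Next process each $a$-weak resource $j$ that is still uncovered. It is not $\lambda$-weak, so it has an uncovered neighbor $i$ in $G_\lambda$. This agent is not $a$-weak, so she has $L-1$ further uncovered neighbors in $G_a$. Give her these resources and $j$. By \eqref{eq:ext}, the new star has value at least $t$.

Let $A'$ and $B'$ be the remaining agents and resources. Then $|B'|=L|A'|$. By \eqref{eq:few}, the subgraph of $G_a$ that they induce has minimum degree at least $h/2$. Write $\mathcal N(\cdot)$ for neighborhoods in this subgraph.

Suppose that $|\mathcal N(S)|<L|S|$ for some $S\subseteq A'$, and put $T=B'\setminus\mathcal N(S)$. Both $S$ and $T$ are nonempty, and
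\[
|\mathcal N(T)|\le|A'\setminus S|<|T|/L.
\]
No edge joins $S$ to $T$. By (P2), one of them has size $n\le n_0$. This set and its neighborhood contain at most $(L+1)n$ vertices and span at least $hn/2$ edges. Since $h/d\to\infty$, this contradicts (P1).

Hall's theorem, applied to $L$ copies of each agent, now gives every agent in $A'$ her own $L$ neighbors in $B'$. They are worth at least $Lu(a\ell)\ge t$. The greedy steps take $N^{1+o(1)}$ operations, and the Hopcroft--Karp algorithm \cite{HK} finds the matching in $N^{3/2+o(1)}$ operations.\hfill$\square$

\section{Proof of Lemma~\ref{lem:donor}}\label{app:donor}
Write the utilities of one agent as $V(Y_1),\dots,V(Y_K)$, with the $Y_j$ independent standard exponentials. Put $\Sigma=\ell^{-1}\sum_j(Y_j-\ell)^+$. For $0<\mu<1$,
\[
\EE e^{\mu\ell\Sigma}=\Bigl(1+\frac{\mu}{(1-\mu)N}\Bigr)^K\le e^{L/(1-\mu)}.
\]
Hence $\PP(\Sigma>z)\le N^{-z+o(1)}$ for fixed $z>0$. On the event $\Sigma\le z$, regular variation gives, for $1\le k<L$,
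\[
\frac{T_{1,k}}{V(\ell)}\le
\max_{\substack{z_1,\dots,z_k\ge0\\z_1+\dots+z_k\le z}}\ \sum_{m=1}^k(1+z_m)^\theta+o(1).
\]
Recall that $Lu(s)\sim LV(\ell)$.

If $\theta<1$, the maximum is at most $k+\theta z$. Taking $k=L-1$ and $z>1$ with $\theta z<1$ gives $q_{L-1}(s)=o(1/N)$.

If $\theta\ge1$, convexity shows that the maximum is $k-1+(1+z)^\theta$. This is less than $L$ whenever $z<(L-k+1)^{1/\theta}-1$. Thus
\[
q_{L-1}(s)\le N^{-\kappa+o(1)},\qquad q_{L-2}(s)\le N^{-(3^{1/\theta}-1)+o(1)}.
\]
The second bound is trivial for $L=2$, where $q_0=0$.

For the lower bound, fix $\varepsilon>0$. Call an agent \emph{special} if one $Y_j$ exceeds $(2^{1/\theta}+\varepsilon)\ell$, exactly $L-2$ lie in $[\ell,\ell+1]$, and all the others are below $\ell$. This has probability $\Theta(N^{-\kappa-\varepsilon})$. A special agent satisfies
\[
T_{i,L-1}\ge\bigl((2^{1/\theta}+\varepsilon)^\theta+L-2-o(1)\bigr)V(\ell)>Lu(s)
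\]
for large $N$. Since $\varepsilon$ is arbitrary, $q_{L-1}(s)=N^{-\kappa+o(1)}$, and consequently $q_{L-2}(s)=o(q_{L-1}(s))$.

Any $L-1$ resources other than her best are worth at most $(L-1)V(\ell+1)<t_-$ to a special agent. If $\kappa<1/2$, choose $\varepsilon<1/2-\kappa$. Whp there are $\Theta(N^{1-\kappa-\varepsilon})$ special agents, which is much more than $\sqrt K$. Their best resources are independent and uniform, so whp two of them coincide.\hfill$\square$

\section{Proof of Lemma~\ref{lem:poor}}\label{app:poor}
Let $W_{(1)}<W_{(2)}<\cdots$ be the sorted variables $W_{1,j}$. By the lack of memory of the exponential distribution,
\begin{equation}\label{eq:renyi}
W_{(k)}=e_1+\Delta_k,\qquad\Delta_k=\sum_{m=2}^k\frac{K}{K-m+1}\,e_m,
\end{equation}
where the $e_m$ are independent standard exponentials and $\Delta_1=0$. Define
\[
w(s)=\inf\Bigl\{w>0:\sum_{k=1}^Lu(w+\Delta_k)<Lu(s)\Bigr\}.
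\]
Then $s-\Delta_L\le w(s)\le s$, and conditioning on $e_2,\dots,e_L$ gives $p(s)=\EE e^{-w(s)}$.

Fix $e_2,\dots,e_L$. By \eqref{eq:Q1}, $u'\sim u'(s)$ uniformly within any bounded distance of $s$. Linearizing the equation $\sum_ku(w+\Delta_k)=Lu(s)$ gives
\begin{equation}\label{eq:pointwise}
s-w(s)\to\sum_{m=2}^L\frac{L-m+1}{L}\,e_m,\qquad
\frac{w(s)-w(s-\delta)}{\delta}\to1.
\end{equation}

To take expectations, we show that $s-w(s)\le(1-\eta)\Delta_L$ for a fixed $\eta\in(0,1/2]$. This is trivial if $(1-\eta)\Delta_L\ge s$. Otherwise $\Delta_L<2s$, and at $w=s-(1-\eta)\Delta_L$ we have
\[
\sum_ku(w+\Delta_k)\ge u(s-\Delta_L/4)+(L-1)u(s+\eta\Delta_L).
\]
Both arguments on the right lie in $[s/2,2s]$, where $|u'|$ varies by a bounded factor. For sufficiently small $\eta$, the right side is therefore at least $Lu(s)$. This proves the bound.

For large $N$, it follows that $e^{s-w(s)}\le\exp((1-\eta/2)(e_2+\dots+e_L))$, which is integrable. Dominated convergence yields
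\[
e^sp(s)\to\prod_{m=2}^L\frac{L}{m-1}=\alpha.
\]

For the second assertion we may assume $\delta>0$, by exchanging $s$ and $s-\delta$. By \eqref{eq:Q1}, $Lu(s-\delta)-Lu(s)=O(\delta v_N/\ell)$. By \eqref{eq:Q2}, lowering any $w\in(c_1\delta,s]$ by $c_1\delta$ raises $u(w)$ by at least $c_0c_1\delta v_N/\ell$. It does not lower the other terms $u(w+\Delta_k)$. For a large constant $c_1$, we conclude that $0\le w(s)-w(s-\delta)\le c_1\delta$ for all $e_2,\dots,e_L$. By \eqref{eq:pointwise} and dominated convergence,
\[
e^s\,\frac{p(s-\delta)-p(s)}{\delta}
=\EE\Bigl[e^{s-w(s)}\,\frac{e^{w(s)-w(s-\delta)}-1}{\delta}\Bigr]\to\alpha.
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lem:shell}}\label{app:shell}
Let $n\le h$. Let $S(\mathbf w)$ be a sum of at most $L$ of the terms $u(w_1),\dots,u(w_n)$, with repetition allowed. We first show that for a large constant $c_2$ and $\chi=e^{-c_2\delta/\ell}$,
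\begin{equation}\label{eq:shrink}
S(\mathbf w)\ge Lu(s)\quad\Longrightarrow\quad S(\chi\mathbf w)\ge Lu(s').
\end{equation}
The largest term $u(w_r)$ of $S$ has $w_r\le s$. If $w_r\le N^{-L-1}$, that term alone is at least $V((L+2)\ell)>Lu(s')$.

Otherwise, $\ln(K/w)=\Theta(\ell)$ for $w\in[\chi w_r,w_r]$. Since $V'$ is regularly varying, \eqref{eq:der} gives $-wu'(w)\ge c_3v_N$ on this interval, for a constant $c_3>0$ independent of $c_2$. The term therefore increases by at least $c_2c_3\delta v_N/\ell$, and no other term decreases. As $Lu(s')-Lu(s)=O(\delta v_N/\ell)$, this proves \eqref{eq:shrink}.

Now take $\mathbf w=(W_{(1)},\dots,W_{(n)})$, and put $\rho=e_1+\dots+e_n$ in \eqref{eq:renyi}. The variable $\rho$ has the gamma distribution of shape $n$ and is independent of the direction $\mathbf w/\rho$. Given the direction, \eqref{eq:shrink} shows that the event
\[
\mathcal B=\{Lu(s)\le S(\mathbf w)<Lu(s')\}
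\]
confines $\ln\rho$ to an interval of length at most $c_2\delta/\ell$. The density of $\ln\rho$ at the point $\ln x$ is
\[
g(x)=\frac{x^ne^{-x}}{\Gamma(n)}\le n\,\PP(\rho\le x).
\]
Let $\mathcal A$ be any event determined by $\mathbf w$ and preserved when $\rho$ decreases. At every point of $\mathcal A$, the density is at most $n$ times the conditional probability of $\mathcal A$ given the direction. Integrating gives
\begin{equation}\label{eq:thin}
\PP(\mathcal A\cap\mathcal B)\le c_2n\,\frac{\delta}{\ell}\,\PP(\mathcal A).
\end{equation}
Taking $n=k$, $S=T_{1,k}$ and $\mathcal A=\{T_{1,k}\ge Lu(s)\}$ proves \eqref{eq:flat}.

For the last assertion, take $n=h$ and fix one of the at most $(h+1)^L=N^{o(1)}$ short sums. Being a donor at level $t_-$ is preserved when $\rho$ decreases. By \eqref{eq:thin} and Lemma~\ref{lem:donor}, this mark contributes at most $\delta N^{-\kappa+o(1)}$.

If the agent is $\sigma$-weak, then $W_{(h)}>\sigma\ell$, and so $\rho\ge(1-h/K)\sigma\ell$. In this range $g\le N^{-\sigma+o(1)}$, because $g$ decreases beyond $h$ and $h\ln\ell=o(\ell)$. This mark contributes at most $\delta N^{-\sigma+o(1)}$. Summing over the short sums completes the proof.\hfill$\square$

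\begin{thebibliography}{99}
\bibitem{BS} N. Bansal and M. Sviridenko, ``The Santa Claus problem,'' in \emph{Proc. 38th ACM Symp. Theory of Computing}, 2006, pp. 31--40.
\bibitem{BD} I. Bez\'akov\'a and V. Dani, ``Allocating indivisible goods,'' \emph{ACM SIGecom Exchanges}, vol. 5, no. 3, pp. 11--18, 2005.
\bibitem{BL} I. Bistritz and A. Leshem, ``Asymptotically optimal resource block allocation with limited feedback,'' \emph{IEEE Trans. Wireless Commun.}, vol. 18, no. 1, 2019.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, ``On random matrices,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol. 8, pp. 455--461, 1964.
\bibitem{BT} B. Bollob\'as and A. Thomason, ``Random graphs of small order,'' \emph{Ann. Discrete Math.}, vol. 28, pp. 47--97, 1985.
\bibitem{Pf} U. Pferschy, ``The random linear bottleneck assignment problem,'' \emph{RAIRO Oper. Res.}, vol. 30, no. 2, pp. 127--142, 1996.
\bibitem{Sp} M. Z. Spivey, ``Asymptotic moments of the bottleneck assignment problem,'' \emph{Math. Oper. Res.}, vol. 36, no. 2, 2011.
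\bibitem{GL} N. Glazner and A. Leshem, ``Asymptotic max-min fair allocation with random utilities,'' arXiv:2609.19319, 2026.
\bibitem{MS} P. Manurangsi and W. Suksompong, ``When do envy-free allocations exist?'' arXiv:1811.01630, 2018.
\bibitem{Kahn} J. Kahn, ``Hitting times for Shamir's problem,'' arXiv:2008.01605, 2020.
\bibitem{HKMP} A. Heckel, M. Kaufmann, N. M\"uller, and M. Pasch, ``The hitting time of clique factors,'' arXiv:2302.08340, 2023.
\bibitem{Mo} G. Mordant, ``A central limit theorem for the random assignment problem,'' arXiv:2608.05123, 2026.
\bibitem{Bo} B. Bollob\'as, \emph{Random Graphs}, 2nd ed. Cambridge University Press, 2001.
\bibitem{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
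\bibitem{HK} J. E. Hopcroft and R. M. Karp, ``An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs,'' \emph{SIAM J. Comput.}, vol. 2, no. 4, pp. 225--231, 1973.
\end{thebibliography}
\end{document}
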